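# A Short Convergence Proof for Periodic Event-Triggered and Self-Triggered Backstepping Control of 2×2 Linear Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the two exponential convergence theorems of Somathilake, Rathnayake and Diagne for observer-based periodic event-triggered control (PETC) and self-triggered control (STC). The plant is a $2\times2$ linear hyperbolic system whose reflection coefficients satisfy $0<|\rho q|<1/2$, and the design parameters satisfy their conditions. The observer error vanishes in finite time. After that time, convergence follows from a one-sided exponential bound on the trigger's dynamic variable, whatever its sign. No continuous-time trigger, dwell-time theorem, matrix exponential or Lyapunov functional for the observer error is needed. One constant of the STC rule is misprinted in the original paper, and we restore the factor that its derivation produces. For the constant as printed, we prove convergence when the decay parameter of the dynamic variable is below an explicit threshold, as it is in the original numerical example.

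## 1 Introduction

Two transport equations, running in opposite directions and coupled in the domain and at its ends, form the standard linear model of canals, pipelines and congested roads. Such systems are usually actuated at one boundary by a digital controller, which should update its input sparingly.

### 1.1 Boundary control of hyperbolic PDEs

Well-posedness and weighted quadratic Lyapunov functionals for these systems are treated in [3]. Vazquez, Krstic and Coron [2] constructed Volterra transformations that remove the in-domain coupling. These give a stabilizing feedback and an observer that converges in finite time. We import only these transformations and the well-posedness of the uncontrolled plant.

### 1.2 Event-based control of coupled hyperbolic systems

Dynamic triggering was introduced by Girard [4] and applied to observer-based control of $2\times2$ systems by Espitia [5]. These continuous-time event-triggered (CETC) schemes monitor a condition at every instant. Somathilake, Rathnayake and Diagne [1], following the parabolic design [6], proposed a PETC rule, which tests a condition on a grid, and an STC rule, which schedules each update at the previous one.

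Their proofs, the only ones we know for these rules, pass through CETC. A Riccati comparison gives a dwell-time for CETC, and a Lyapunov functional for the observer and its error gives convergence. The PETC and STC trajectories are then shown to respect the CETC condition, by a matrix exponential computation and a prediction estimate respectively. Three inductions keep the dynamic variable $m$ negative.

The later papers [9, 10] treat different triggering rules. The abstract results of [11] assume bounded control operators, so they do not cover boundary actuation.

### 1.3 Contributions

We prove both theorems of [1] without CETC. The argument has three steps.

1. After a fixed time $T$ the observer is exact, so all differential inequalities for the PDE can be written for pure transport. Well-posedness takes care of $[0,T]$.
2. Skipping $[0,T]$ loses the sign of $m$, but the sign is not needed. Any bound $m(t)\le Ke^{-\eta t}$ implies convergence, because subtracting $Ke^{-\eta t}$ from $m$ does not change its equation (Lemma 2).
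3. One monotone quantity propagates this bound across every PETC period and every STC step of minimal length (Lemma 3). Grönwall's inequality handles the longer STC steps (Lemma 4).

Theorem 1 is the PETC theorem of [1], with its hypotheses and constants unchanged. Theorem 2 is the STC theorem, with one misprinted constant corrected as explained in Remark 2. It holds for all $L^2$ data, whereas [1] assumes pointwise bounds on the initial observer error. Proposition 2, which the theorems do not use, treats the misprinted constant for $\eta$ below an explicit threshold.

Several ingredients are borrowed. Weighting the holding error by a function of a clock is a device of Carnevale, Teel and Nešić [7]. It is used for finite-dimensional PETC in [8], and with a Riccati weight for the present class of PDEs in [10], which builds on [9]. The functional $V-m$ comes from [4, 5]. Lemmas 1 and 4 are adapted from [5, Lemma 2] and [1, Lemmas 1 and 5], and are proved here in full.

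***Organization of the paper:*** Section 2 describes the closed loop and proves the convergence criterion. Sections 3 and 4 verify the criterion for PETC and STC. Section 5 concludes.

***Notation:*** $\|\cdot\|$ is the norm of $L^2(0,\ell)$, for scalar or vector functions, and $m^+=\max\{m,0\}$. The letter $c$ denotes constants that depend only on the plant and the design parameters, and $c_H$ may also depend on a time horizon $H$. Differential inequalities hold almost everywhere. References to [1] follow its arXiv version.

## 2 Preliminaries and problem formulation

Let $\lambda_1,\lambda_2,\ell>0$ and $c_1,c_2\in C^0([0,\ell])$, and put
$$
\Lambda=\begin{pmatrix}\lambda_1&0\\0&-\lambda_2\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&c_1\\c_2&0\end{pmatrix},\qquad
T=\frac{\ell}{\lambda_1}+\frac{\ell}{\lambda_2}.
$$
The input is updated at event times $0=t_0<t_1<\cdots$, with $t_{k+1}=\infty$ if $t_k$ is the last event. For $t\in[t_k,t_{k+1})$, the state $z=(u,v)^\top$ satisfies
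$$
z_t+\Lambda z_x=\Sigma(x) z,\qquad u(0,t)=qv(0,t),\qquad v(\ell,t)=\rho u(\ell,t)+U(t_k). \tag{1}
$$

**Assumption 1.** $0<|\rho q|<1/2$.

The assumption in [1] allows $|\rho q|=1/2$, but the interval from which $\mu$ must be chosen in (11) below is then empty. So no case is lost.

### 2.1 Output feedback control and its emulation

The measurement is $v(0,t)$. The observer $\hat z=(\hat u,\hat v)^\top$, with error $\tilde z=z-\hat z=(\tilde u,\tilde v)^\top$, is
$$
\begin{gathered}
\hat z_t+\Lambda\hat z_x=\Sigma(x)\hat z+p(x)\tilde v(0,t),\\
\hat u(0,t)=qv(0,t),\qquad \hat v(\ell,t)=\rho\hat u(\ell,t)+U(t_k).
\end{gathered}\tag{2}
$$

We recall the backstepping construction of [2], in the form used in [1]. On $0\le\xi\le x\le\ell$ there are unique continuous matrix kernels $P$ and $L$ that solve $\Lambda Y_x+Y_\xi\Lambda=\Sigma(x)Y$ along characteristics, with
$$
\begin{aligned}
(\Lambda P-P\Lambda)(x,x)&=-\Sigma(x), & (-\rho,1)P(\ell,\xi)&=0,\\
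(\Lambda L-L\Lambda)(x,x)&=\Sigma(x), & L(x,0)\Lambda(q,1)^\top&=0.
\end{aligned}\tag{3}
$$
Set $p(x)=-\lambda_2P(x,0)(0,1)^\top$. Define $\tilde w=(\tilde\alpha,\tilde\beta)^\top$ and $w=(\alpha,\beta)^\top$ by
$$
\tilde z=\tilde w-\int_0^xP(x,\xi)\tilde w(\xi,t)\,d\xi,\qquad
\hat z=w+\int_0^xL(x,\xi)w(\xi,t)\,d\xi. \tag{4}
$$
Both maps are boundedly invertible on $L^2$. The first makes the error system equivalent to
$$
\tilde w_t+\Lambda\tilde w_x=0,\qquad \tilde\alpha(0,t)=0,\qquad \tilde\beta(\ell,t)=\rho\tilde\alpha(\ell,t). \tag{5}
$$
The second makes $\hat z_t+\Lambda\hat z_x=\Sigma\hat z$, $\hat u(0,t)=q\hat v(0,t)$ equivalent to $w_t+\Lambda w_x=0$, $\alpha(0,t)=q\beta(0,t)$.

With $N=(N^\alpha,N^\beta)=(-\rho,1)L(\ell,\cdot)$, the feedback and the holding error are
$$
U(t)=\int_0^\ell N(x)w(x,t)\,dx,\qquad d(t)=U(t_k)-U(t)\quad\text{on }[t_k,t_{k+1}). \tag{6}
$$
Throughout, $N\in H^1(0,\ell)$ and $N\not\equiv0$. Both conditions are implicit in [1], where the constant $\epsilon_0$ in (10) must be finite and positive.

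**Proposition 1.** *Let the input be held at $U(t_k)$ from time $t_k$ on. For any $L^2$ data at $t_k$, the system (1), (2) has a unique solution that is continuous in time with values in $L^2$. With $X=\|w\|^2+\|\tilde w\|^2$, for every $H>0$,*
$$
\sup_{[t_k,t_k+H]}X+\int_{t_k}^{t_k+H}\big(\alpha^2(\ell,t)+\tilde v^2(0,t)\big)\,dt\le c_HX(t_k). \tag{7}
$$

**Proof.** The plant with zero input generates a $C_0$-semigroup on $L^2$ [3, Appendix A]. Subtracting $(0,U(t_k)x/\ell)^\top$ from $z$ turns the held input into a constant source, so Duhamel's formula gives $z$. The system (5) is solved explicitly by characteristics, and $\hat z=z-\tilde z$. Since $|U(t_k)|\le\|N\|\,\|w(t_k)\|$, this bounds $X$, as well as the traces $\tilde\alpha(\ell,\cdot)$ and $\tilde v(0,\cdot)=\tilde\beta(0,\cdot)$.

Integration along the characteristics of $u$ bounds $u(\ell,\cdot)$ in $L^2(t_k,t_k+H)$ by $c_H\sup\|z\|$. Finally, by (4), $\alpha(\ell,t)$ differs from $u(\ell,t)-\tilde\alpha(\ell,t)$ by a bounded linear functional of the state. ∎

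The solution of (5) vanishes for $t\ge T$, whatever the events are. Hence $\hat z=z$ for $t\ge T$. Evaluating (4) at $x=\ell$, we obtain for $t>T$
$$
w_t+\Lambda w_x=0,\qquad \alpha(0,t)=q\beta(0,t),\qquad \beta(\ell,t)=\rho\alpha(\ell,t)+d(t). \tag{8}
$$

All derivatives along (8) come from one identity. If $f\in H^1$ and $\psi$ is a locally integrable function of $x-\lambda t$, then $\int_0^\ell f\psi\,dx$ is locally absolutely continuous in $t$, and
$$
\frac{d}{dt}\int_0^\ell f\psi\,dx=\lambda\int_0^\ell f'\psi\,dx-\lambda\big[f\psi\big]_0^\ell. \tag{9}
$$
This applies to $\alpha$ and $\alpha^2$ with $\lambda=\lambda_1$, and to $\beta$ and $\beta^2$ with $\lambda=-\lambda_2$. No regularity beyond $L^2$ is required.

### 2.2 The dynamic variable and a convergence criterion

The following parameters are those of [1], and they remain fixed. Choose $\eta,\theta>0$ and $\sigma\in(0,1)$, and set
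$$
\begin{gathered}
\epsilon_0=5\max\{\lambda_1^2\|(N^\alpha)'\|^2,\ \lambda_2^2\|(N^\beta)'\|^2\},\qquad
\epsilon_1=5\big(\lambda_1N^\alpha(\ell)-\rho\lambda_2N^\beta(\ell)\big)^2,\\
\epsilon_3=5\big(\lambda_2N^\beta(\ell)\big)^2,\qquad
\kappa_i=\frac{\theta\epsilon_i}{1-\sigma}\quad(i=0,1).
\end{gathered}\tag{10}
$$
Choose $\delta$, $\mu$ and $C$ with
$$
0<\delta<\mu<\bar\mu:=\frac2T\ln\frac1{2|\rho q|},\qquad
C>\max\Big\{\frac{\kappa_0}{(\mu-\delta)r},\ \frac{\kappa_1}{1-4\rho^2q^2e^{\mu T}}\Big\}, \tag{11}
$$
where $r=\min\{e^{-\mu\ell/\lambda_1}/\lambda_1,\ 2q^2/\lambda_2\}$. Put
$$
\theta_m=4Cq^2e^{\mu\ell/\lambda_2},\qquad a=1+\epsilon_3+\eta,\qquad
\tau=\frac1a\ln\Big(1+\frac{a\theta\sigma}{(a\theta+\theta_m)(1-\sigma)}\Big). \tag{12}
$$
The dynamic variable is the continuous solution of
$$
\dot m=-\eta m+\theta_md^2-Q-\kappa_2\tilde v^2(0,t),\qquad Q:=\kappa_0\|w\|^2+\kappa_1\alpha^2(\ell,t). \tag{13}
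$$
In [1], $m(0)<0$ and $\kappa_2$ has a specific value. We allow any $m(0)\in\mathbb R$ and any $\kappa_2\ge0$. The $\kappa_2$ term vanishes for $t>T$. We write
$$
E_0=\|z(0)\|^2+\|\hat z(0)\|^2+|m(0)|,\qquad
\nu=\min\Big\{\delta,\frac{\lambda_1}{4\ell}\Big\},\qquad \omega=\min\{\nu,\eta\}.
$$

Both rules below are causal and, by definition, keep events a fixed positive distance apart. Applying Proposition 1 from one event to the next therefore gives a unique closed-loop solution $(z,\hat z)\in C^0([0,\infty);L^2((0,\ell);\mathbb R^4))$. The number of events in $[0,H]$ is bounded independently of the data, so (7) and (13) also give
$$
\sup_{[0,H]}\big(X+|m|\big)\le c_HE_0. \tag{14}
$$
This settles existence and uniqueness in both theorems.

**Lemma 1.** *For $t>T$, between events, $\dot d^{\,2}\le\epsilon_3d^2+(1-\sigma)Q/\theta$.*

**Proof.** Apply (9) to (6). The boundary term at $x=0$ vanishes, because $N(0)\Lambda(q,1)^\top=0$ by (3). Using (8) at $x=\ell$,
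$$
\begin{aligned}
\dot d={}&\big(\lambda_1N^\alpha(\ell)-\rho\lambda_2N^\beta(\ell)\big)\alpha(\ell,t)-\lambda_2N^\beta(\ell)\,d\\
&-\lambda_1\int_0^\ell(N^\alpha)'\alpha\,dx+\lambda_2\int_0^\ell(N^\beta)'\beta\,dx.
\end{aligned}
$$
The Cauchy–Schwarz inequality gives $\dot d^{\,2}\le\epsilon_1\alpha^2(\ell,t)+\epsilon_3d^2+\epsilon_0\|w\|^2$. ∎

For positive weights $A,B\in C^1([0,\ell])$ with $q^2A(0)\le B(0)$, let
$$
V_{A,B}=\int_0^\ell\Big(\frac{A}{\lambda_1}\alpha^2+\frac{B}{\lambda_2}\beta^2\Big)dx,
$$
which is equivalent to $\|w\|^2$. By (8), (9) and $\beta^2(\ell,t)\le2\rho^2\alpha^2(\ell,t)+2d^2$, we have for $t>T$
$$
\dot V_{A,B}\le\int_0^\ell(A'\alpha^2-B'\beta^2)\,dx-\big(A(\ell)-2\rho^2B(\ell)\big)\alpha^2(\ell,t)+2B(\ell)d^2. \tag{15}
$$

**Lemma 2 (convergence criterion).** *Suppose that, for some $t_*\in[T,H]$ and $K\ge0$,*
$$
m(t)\le Ke^{-\eta(t-t_*)}\qquad\text{for all }t\ge t_*. \tag{16}
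$$
*Then $\|z(t)\|^2+\|\hat z(t)\|^2\le c_H(E_0+K)e^{-\omega t}$ for all $t\ge0$.*

**Proof.** Let $V=V_{A,B}$ with $A=C(2-x/\ell)$ and $B=2Cq^2e^{\mu x/\lambda_2}$. Then $q^2A(0)=B(0)$ and $2B(\ell)=\theta_m$. By (11),
$$
A(\ell)-2\rho^2B(\ell)=C\big(1-4\rho^2q^2e^{\mu\ell/\lambda_2}\big)\ge\kappa_1.
$$
Also $\kappa_0\le C(\mu-\delta)r$, and $\mu r\le1/(2\ell)$ because $se^{-s}\le1/2$. Hence $\kappa_0\le C/(2\ell)$ and $\kappa_0\le(\mu-\delta)B/\lambda_2$, so that
$$
-A'-\kappa_0\ge\frac{C}{2\ell}\ge\frac{\nu A}{\lambda_1},\qquad
B'-\kappa_0\ge\frac{\delta B}{\lambda_2}\ge\frac{\nu B}{\lambda_2}.
$$
Thus (15) gives
$$
\dot V\le-\nu V+\theta_md^2-Q\qquad(t>T). \tag{17}
$$

For $t\ge t_*$, the function $n=m-Ke^{-\eta(t-t_*)}$ is nonpositive and satisfies the same equation as $m$, namely $\dot n=-\eta n+\theta_md^2-Q$. Subtracting this from (17),
$$
\frac{d}{dt}(V-n)\le-\nu V+\eta n\le-\omega(V-n).
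$$
Therefore $V(t)\le\big(V(t_*)-m(t_*)+K\big)e^{-\omega(t-t_*)}$ for $t\ge t_*$. Since $\tilde w=0$ there, (14) and (4) finish the proof. ∎

**Remark 1.** The weight $A=Ce^{-\mu x/\lambda_1}$ used in [1] would require an extra factor $e^{\mu\ell/\lambda_1}$ in the second lower bound on $C$; compare [10, (56)]. The linear weight works with (11) exactly as stated in [1].

## 3 Periodic event-triggered control (PETC)

**Definition 1** ([1]). Fix $0<h\le\tau$. A grid point $s\in\{h,2h,\dots\}$ is an event if and only if
$$
\Gamma^p(s):=\big(e^{ah}(\theta_m+a\theta)-\theta_m\big)d^2(s^-)+am(s)>0.
$$

### 3.1 The dynamic variable over one sampling period

Let $g$ solve $g'=ag+\theta_m$ with $g(0)=\theta$, that is,
$$
g(s)=\frac{e^{as}(\theta_m+a\theta)-\theta_m}{a}.
$$
This function is positive and increasing. The formulas for $\tau$ and $\Gamma^p$ say precisely that
$$
g(\tau)=\frac{\theta}{1-\sigma},\qquad \Gamma^p(s)=a\big(m(s)+g(h)d^2(s^-)\big). \tag{18}
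$$
The next lemma does not depend on the triggering rule.

**Lemma 3.** *Let $s\ge T$ and $0<h\le\tau$, and suppose that $(s,s+h)$ contains no event. Then*
$$
e^{\eta(t-s)}m(t)\le m(s)+g(h)d^2(s)\qquad\text{for }s\le t\le s+h.
$$

**Proof.** On $[s,s+h)$ put $Z(t)=m(t)+g(s+h-t)d^2(t)$. By (13), the inequality $2d\dot d\le d^2+\dot d^{\,2}$ and Lemma 1,
$$
\dot Z+\eta Z\le(\theta_m+ag-g')\,d^2+\Big(\frac{1-\sigma}{\theta}\,g-1\Big)Q,
$$
with $g$ and $g'$ evaluated at $s+h-t$. The first coefficient is zero, and the second is nonpositive by (18). So $e^{\eta t}Z$ is nonincreasing. The claim follows because $m\le Z$ and $m$ is continuous. ∎

### 3.2 Convergence under PETC

**Theorem 1.** *Let Assumption 1 and (10)–(12) hold, and let $0<h\le\tau$. For all $L^2$ initial data, the closed loop (1), (2), (6), (13) under Definition 1 has a unique solution $(z,\hat z)\in C^0([0,\infty);L^2((0,\ell);\mathbb R^4))$. It satisfies*
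$$
\|z(t)\|^2+\|\hat z(t)\|^2\le cE_0e^{-\omega t}\qquad(t\ge0).
$$

**Proof.** Let $s\ge T$ be a grid point. If $s$ is an event, then $d(s)=0$. If it is not, then $m(s)+g(h)d^2(s)\le0$ by (18). In both cases Lemma 3 gives
$$
e^{\eta(t-s)}m(t)\le m^+(s)\qquad\text{on }[s,s+h].
$$
By induction, (16) holds with $t_*$ the first grid point in $[T,\infty)$ and $K=m^+(t_*)$. Since $t_*\le T+\tau$, (14) gives $K\le cE_0$, and Lemma 2 applies. ∎

## 4 Self-triggered control (STC)

Let $\bar V=V_{A,B}$ with $A=e^{-\bar\mu x/\lambda_1}$ and $B=2q^2e^{\bar\mu x/\lambda_2}$, and put
$$
b=4q^2e^{\bar\mu\ell/\lambda_2},\qquad
r_d=\frac{4\max\{\|N^\alpha\|^2,\|N^\beta\|^2\}}{\min\{e^{-\bar\mu\ell/\lambda_1}/\lambda_1,\ 2q^2/\lambda_2\}}.
$$
Fix $\varrho>0$ and $\bar\phi>0$. Let $\phi(t)=\bar\phi$ for $t\le T$ and $\phi(t)=0$ for $t>T$.

**Definition 2** ([1]). The events are $t_{k+1}=t_k+\max\{\tau,\bar G(t_k)\}$, where
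$$
\bar G=\frac1{\varrho+\eta}\ln\frac{\theta_m\mathcal F-(\varrho+\eta)m}{\big(\theta_m+\theta(\varrho+\eta)\big)\mathcal F},\qquad
\mathcal F=r_d\Big(2\bar V+\frac{br_d\bar V+\phi}{\varrho}\Big). \tag{19}
$$
When $m+\theta\mathcal F\ge0$, the logarithm is nonpositive or undefined, and the step is $\tau$. When $\mathcal F=0>m$, we read $\bar G=\infty$.

Theorem 2 assumes that
$$
\varrho\ge br_d-\bar\mu. \tag{20}
$$

**Remark 2 (a misprint in [1]).** The proof of [1, Lemma 5] obtains $\varrho$ by inserting $d^2\le r_d(\bar V(t_k)+\bar V)$ into an inequality of the form $\dot{\bar V}\le(\bar\delta-\bar\mu)\bar V+bd^2+\cdots$, where $\bar\delta>0$ is a free parameter. This gives $\varrho=\bar\delta-\bar\mu+br_d$, which satisfies (20) for every $\bar\delta$. The displayed definition in [1] omits $r_d$ and reads $\varrho=\bar\delta-\bar\mu+b$.

Theorem 2 covers the restored value in all cases, and the printed value when $\bar\delta\ge b(r_d-1)$. Proposition 2 covers the printed value when $\eta<\nu$. For the printed value in the remaining case we make no claim, and the derivation in [1] does not apply to it either.

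### 4.1 The dynamic variable over a predicted step

Let $J=\|\tilde z(0)\|^2/\bar\phi$. A subscript $k$ on $m$, $\bar V$ or $\mathcal F$ denotes the value at $t_k$.

**Lemma 4.** *Assume (20), and let $t_{k+1}-t_k>\tau$. Then, between $t_k$ and $t_{k+1}$,*
$$
e^{\eta(t-t_k)}m(t)\le(\gamma-1)|m_k|,
$$
*where $\gamma=1$ if $t_k\ge T$, and $\gamma=c(1+J)\ge1$ otherwise.*

**Proof.** The Cauchy–Schwarz inequality gives $U^2\le r_d\bar V/2$ at all times. Hence
$$
d^2\le r_d(\bar V_k+\bar V)\qquad\text{on }[t_k,t_{k+1}). \tag{21}
$$
Since $4\rho^2q^2e^{\bar\mu T}=1$, the weights of $\bar V$ satisfy $A(\ell)=2\rho^2B(\ell)$. Let $s=\max\{t_k,T\}$. For $s<t<t_{k+1}$, (15), (21) and (20) give
$$
\dot{\bar V}\le-\bar\mu\bar V+bd^2\le\varrho\bar V+br_d\bar V_k,
$$
and therefore
$$
\bar V(t)\le\Big(\bar V(s)+\frac{br_d}{\varrho}\bar V_k\Big)e^{\varrho(t-s)}. \tag{22}
$$
We claim that
$$
d^2(t)\le\gamma\,\mathcal F_k\,e^{\varrho(t-t_k)}\qquad\text{on }[t_k,t_{k+1}). \tag{23}
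$$
If $t_k\ge T$, this follows with $\gamma=1$ from (21), (22) and (19). If $t_k<T$, then $\phi(t_k)=\bar\phi$, so by (5) and (19)
$$
X(t_k)\le c\big(\bar V_k+\|\tilde z(0)\|^2\big)\le c(1+J)\mathcal F_k.
$$
By (7), $\bar V\le c(1+J)\mathcal F_k$ on the part of the step that lies in $[0,T]$. Again (21) and (22) give (23).

Since the step exceeds $\tau$, we have $m_k<0$. Integrating $\dot m\le-\eta m+\theta_md^2$ and using (23),
$$
e^{\eta(t-t_k)}m(t)\le-|m_k|+\gamma\,\theta_m\mathcal F_k\,\frac{e^{(\varrho+\eta)(t-t_k)}-1}{\varrho+\eta}.
$$
For $t-t_k\le\bar G(t_k)$, (19) gives $\theta_m\mathcal F_ke^{(\varrho+\eta)(t-t_k)}\le\theta_m\mathcal F_k+(\varrho+\eta)|m_k|$. So the last term is at most $\gamma|m_k|$. ∎

### 4.2 Convergence under STC

**Theorem 2.** *Let Assumption 1 and (10)–(12) hold, let $\bar\phi>0$, and let $\varrho>0$ satisfy (20). For all $L^2$ initial data, the closed loop (1), (2), (6), (13) under Definition 2 has a unique solution $(z,\hat z)\in C^0([0,\infty);L^2((0,\ell);\mathbb R^4))$. It satisfies*
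$$
\|z(t)\|^2+\|\hat z(t)\|^2\le c(1+J)E_0e^{-\omega t}\qquad(t\ge0).
$$

**Proof.** On every step with $t_k\ge T$ we have
$$
e^{\eta(t-t_k)}m(t)\le m^+(t_k). \tag{24}
$$
For a step of length $\tau$ this is Lemma 3, since $d(t_k)=0$. For a longer step it is Lemma 4.

Let $j$ satisfy $t_j<T\le t_{j+1}$. If this step has length $\tau$, take $t_*=t_{j+1}$ and $K=m^+(t_*)$. Otherwise take $t_*=T$ and $K=\gamma|m_j|$, so that Lemma 4 gives the bound in (16) up to time $t_{j+1}$.

In both cases (24) extends that bound to all later times. Moreover $t_*\le T+\tau$, and $K\le c(1+J)E_0$ by (14). Lemma 2 applies. ∎

**Remark 3.** In [1] it is assumed that $\tilde u^2(x,0)\le\phi_u$ and $\tilde v^2(x,0)\le\phi_v$ for known constants. The value of $\bar\phi$ chosen there is at least $6q^2\max\{\rho^2\phi_u,\phi_v\}$. Hence $J\le\ell(1+\rho^{-2})/(6q^2)$, and the estimate of Theorem 2 is uniform over the data admitted in [1].

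### 4.3 The constant as printed

**Proposition 2.** *In Theorem 2, replace (20) by $\eta<\nu$. Then, for every $\varrho>0$, each solution satisfies $\|z(t)\|^2+\|\hat z(t)\|^2=O(e^{-\eta t})$, with a constant that may depend on the solution.*

**Proof.** If there is a last event $t_k$, then $\mathcal F_k=0$. So $t_k>T$ and $w(t_k)=0$, and the state stays at zero. Assume from now on that there are infinitely many events. With $V$ as in Lemma 2 and $W=V-m$, (13) and (17) give
$$
\frac{d}{dt}\big(e^{\eta t}W\big)\le-(\nu-\eta)e^{\eta t}V\qquad(t>T). \tag{25}
$$

Suppose $W$ is negative at some time after $T$. Then it stays negative, so $m>0$ from then on and all later steps have length $\tau$. Lemmas 3 and 2 give the claim, since $\omega=\eta$.

Otherwise $W\ge0$ on $(T,\infty)$, and (25) yields $\int_T^\infty e^{\eta t}\|w\|^2dt<\infty$. Let $s_0=\ell/(2\max\{\lambda_1,\lambda_2\})$ and $t\ge T+s_0$. Each characteristic through $(x,t)$ remains in the domain for a time $s_0$, either forward or backward. Hence
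$$
\|w(t)\|^2\le\|w(t-s)\|^2+\|w(t+s)\|^2\qquad(0\le s\le s_0).
$$
Integrating in $s$ gives $s_0\|w(t)\|^2\le\int_{t-s_0}^{t+s_0}\|w(s)\|^2ds=O(e^{-\eta t})$. ∎

The shallow water example of [1] has $\ell=10$, $\lambda_1=1+\sqrt{19.62}$, $\delta=0.014$ and $\eta=0.001$. Thus $\nu=0.014>\eta$, and the linearized example is covered under either reading of $\varrho$.

## 5 Concluding remarks

Under the hypotheses of Theorems 1 and 2, the two rules succeed for the same reason. Once the observer is exact, $e^{\eta t}m^+(t)$ never exceeds its value at the preceding decision time, and this suffices for convergence. The scalar equation $g'=ag+\theta_m$ accounts for the PETC design. The time $\tau$ is the time that $g$ takes to rise from $\theta$ to $\theta/(1-\sigma)$, and $\Gamma^p/a$ is the initial value of the monotone quantity in Lemma 3 when no update is made.
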